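# A Note on the Shape of the Mean–Semivariance Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that the single-period mean–semivariance frontier is always attained. We ask which curves can be such a frontier when short sales are unrestricted. For markets with a finite sample space and a nonsingular covariance matrix, the frontiers are exactly the positive, coercive, continuously differentiable, piecewise quadratic functions with convex square root. We give a second exact characterization for markets with strongly convex semivariance, which include all square-integrable returns with a joint density. Besides growth and strong convexity conditions, the only restriction is that the second derivative of the frontier have finite weighted total variation. In both classes three securities produce every frontier, and two do not. In the second class we also characterize the paths of efficient portfolios. Finally, we realize smooth, positively curved frontiers for lower partial moments of any order greater than one.

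KEY WORDS: single period, semivariance, efficient frontier, inverse problem, two-fund separation, bounded variation

# 1 Introduction

Mean–variance analysis with unrestricted short sales makes two sharp predictions: the minimal variance is a quadratic function of the expected return, and the efficient portfolios lie on a straight line (Merton 1972). Much less is known for the below-mean semivariance of Markowitz (1959). Hogan and Warren (1972) used convexity and differentiability to compute semivariance frontiers. On a finite sample space the frontier is piecewise quadratic and can be traced by the critical line algorithm (Markowitz 1959; Markowitz, Todd, Xu and Yamane 1993). Jin, Markowitz and Zhou (2006), noting the lack of a formula like Merton's, proved that efficient portfolios exist for all square-integrable returns. Cesarone, Corradini and Giunta (2026) give a recent account of the subject. These works start from a market and derive properties of its frontier. To our knowledge, the set of possible frontiers has not been determined.

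This note determines that set for two classes of markets. On finite sample spaces with nonsingular covariance, the known necessary conditions turn out to be sufficient. For general distributions we assume that the semivariance is strongly convex, as Merton assumes of the variance. A further restriction then appears: the second derivative of the frontier has bounded variation. Together with growth and convexity conditions, and with the right weights at infinity, this restriction is also sufficient. In both classes the realization is exact, holds for all expected returns at once, and uses only three securities. In the second class we also find what replaces two-fund separation. The efficient portfolios can follow any feasible path whose velocity has finite weighted variation, and no other. Moreover, the frontier and the holdings of all but three securities can be prescribed independently.

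The question is of the kind that Debreu (1974) answered for excess demand functions. The closest results we know concern inverse parametric optimization. Baes, Diehl and Necoara (2008) realize continuous maps as solutions of convex programs, and Hempel, Goulart and Lygeros (2015) treat piecewise affine maps. There the program may be designed freely. Here the form of the objective and the two constraints are fixed, and only the distribution of returns is free.

The necessity of bounded variation rests on the inverse function theorem of Veselý and Zajíček (1989). For sufficiency, a penalty term approximates smooth curves, and a small error can be removed exactly by the inversion familiar from the theory of planar zonoids (Schneider 2014, Section 3.5). The difficulty is that the error must be small in a norm in which smooth curves are not dense. We overcome it by adding scenarios that begin or cease to show a shortfall at exactly prescribed expected returns.

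Section 2 sets up the model and Section 3 contains the lemmas. The characterizations are proved in Section 4. Section 5 deals with lower partial moments.

# 2 Models

A *market* consists of $n\ge2$ securities with square-integrable total returns $\xi=(\xi_1,\dots,\xi_n)$. Neither returns nor holdings are restricted in sign. Put $r=E\xi$ and $R=\xi-r$, and assume that the $r_i$ are not all equal. Write $t_\pm=\max(\pm t,0)$. The semivariance of a portfolio $x\in\mathbb R^n$ is $F(x)=E[(x\cdot R)_-^2]$, and the *frontier* is

$$S(z)=\min\Big\{F(x):\ \sum_i x_i=1,\ r\cdot x=z\Big\},\qquad z\in\mathbb R.\tag{1}$$

The minimum is attained by Theorem 4.1 of Jin, Markowitz and Zhou (2006). We call the minimizers *efficient portfolios*, on both branches of the curve.

The market is *regular* if $F$ is strongly convex, that is, $F(x)-c|x|^2$ is convex for some $c>0$. Every market with a joint density is regular, since the Hessian $2E[RR^{\top}1_{x\cdot R<0}]$ is then continuous and positive definite on the unit sphere.

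Call a function $S$ *admissible* if its third distributional derivative is a measure $dS''$ and, for some $c>0$,

$$S(z)\ge c(1+z^2),\qquad (\sqrt S)''\ge c(1+z^2)^{-3/2}\ \text{ a.e.},\qquad \int_{\mathbb R}(1+z^2)\,|dS''(z)|<\infty .\tag{2}$$

The weights disappear in homogeneous coordinates. Make a linear change of variables $x\leftrightarrow(w,y)$, with $w=(a,z)=(\sum x_i,\,r\cdot x)$ and $y\in\mathbb R^{n-2}$. Let $J=[-\pi/2,\pi/2]$ and $w(\theta)=(\cos\theta,\sin\theta)$. The *angular form* of $S$ is $s(\theta)=\cos^2\theta\,S(\tan\theta)$. For a frontier it equals $\min_yF(w(\theta),y)$. We write $\Phi(\theta,y)$ for $\Phi(w(\theta),y)$.

Put $Df=f+f''$ and $Tf=f'''+4f'$. The kernel of $D$ consists of the linear forms in $w(\theta)$, which we call *sinusoids*. The kernel of $T$ consists of the quadratic forms. With $z=\tan\theta$, differentiation gives

$$D[\cos\theta\,g(\tan\theta)]=(1+z^2)^{3/2}g''(z),\qquad Ts\,d\theta=(1+z^2)\,dS''(z).\tag{3}$$

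For a compact interval $I$ and $k=2,3$, let $B^k(I)$ be the Banach space of functions whose $k$th derivative is a finite measure on the interior of $I$. Its norm is
$$\|f\|_k=\sum_{j<k}\|f^{(j)}\|_\infty+|f^{(k)}|(\operatorname{int}I).$$
Products, and compositions with smooth functions, are locally Lipschitz operations on $B^k$. The closure of $C^\infty$ in $B^3$ is the Sobolev space $W^{3,1}$.

By (3), $S$ is admissible exactly when $s\in B^3(J)$, $s>0$ on $J$, and $D\sqrt s$ is bounded below by a positive constant. We then call $s$ admissible too. Such functions form an open subset of $B^3(J)$.

# 3 Six Lemmas

For $p>1$, a *$p$-form* is a function
$$\Phi(x)=\int(u\cdot x)_+^p\,\mu(du),$$
where $\mu$ is a finite positive measure with compact support. Sums and linear substitutions preserve this class. Every nonnegative quadratic form is a 2-form, because $t^2=t_+^2+(-t)_+^2$. The first lemma lets us build forms instead of markets.

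**Lemma 3.1** *Let $\Phi$ be a $p$-form on $\mathbb R^n$ that is positive off the origin, and let $r\in\mathbb R^n$. There are bounded, arbitrage-free returns with mean $r$ such that $E[(x\cdot R)_-^p]=\Phi(x)$ for all $x$. If $\mu$ has finite support, the sample space can be taken finite.*

*Proof.* By compactness there is $c>0$ with $\max_{u\in\operatorname{supp}\mu}u\cdot x\ge2c$ for all unit vectors $x$. Split $\mu$ into finitely many nonzero measures $\mu_j$ whose supports have diameter at most $c$. For each unit $x$ there is then a $j$ with $u\cdot x\ge c$ on $\operatorname{supp}\mu_j$. Hence the vectors $b_j=\int u\,d\mu_j$ positively span $\mathbb R^n$, and $\sum t_jb_j=0$ for some $t_j>0$.

Put $k_j=(\varepsilon t_j)^{-1/(p-1)}$. Dilate $\mu_j$ by $k_j$, multiply it by $k_j^{-p}$, and sum over $j$. The resulting measure represents $\Phi$ and has first moment $\varepsilon\sum t_jb_j=0$. For small $\varepsilon$ its mass is less than one. Put the missing mass at the origin and take the result as the law of $-R$. If also $c\min_jk_j>|r|$, every nonzero portfolio has a negative payoff with positive probability. $\square$

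**Lemma 3.2** *There is $\varepsilon_0>0$ such that every $f\in B^3(J)$ with $\|f-1\|_3<\varepsilon_0$ equals $\Phi(w(\theta))$ on $J$ for a strongly convex 2-form $\Phi$ on $\mathbb R^2$.*

*Proof.* Write $Tf=2(\nu_+-\nu_-)$ in Jordan form and put
$$Q(\theta)=f(\theta)-\int(\sin(\theta-t))_+^2\,\nu_+(dt)-\int(\sin(t-\theta))_+^2\,\nu_-(dt).$$
On $J$, the operator $T$ sends the two integrands to point masses $2$ and $-2$ at $t$. So $TQ=0$, and $Q$ is a quadratic form. It is within $O(\varepsilon_0)$ of $1$ on a half circle, hence positive definite for small $\varepsilon_0$. $\square$

Fix a smooth $\rho\ge0$ supported in $[1,2]$ with $\int\alpha^2\rho(\alpha)\,d\alpha=1$. For a function $k$ with $k(0)=0$, and for $\tau\ge0$, define
$$\gamma[k](\tau)=\int(\alpha\tau-k(\tau))_+^2\rho(\alpha)\,d\alpha,\qquad \gamma_j[k](\tau)=\int\alpha^j(\alpha\tau-k(\tau))_+\rho(\alpha)\,d\alpha\quad(j=0,1).$$
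Set all three equal to zero for $\tau<0$.

**Lemma 3.3** *On bounded sets of functions with $k(0)=0$, the maps $\gamma_j:B^2[0,L]\to B^2[-L,L]$ and $\gamma:B^3[0,L]\to B^3[-L,L]$ are Lipschitz.*

*Proof.* Put $q(\tau)=k(\tau)/\tau=\int_0^1k'(u\tau)\,du$. Then $q$ is linear in $k$, and $\|q\|_\infty+\int_0^L|q'|\le\|k\|_2$. We have $\gamma_j[k]=\tau P_j(q)$, where $P_j(q)=\int\alpha^j(\alpha-q)_+\rho\,d\alpha$ is smooth. Since $\tau q'=k'-q$, on $(0,L)$ we get
$$\gamma_j[k]'=P_j(q)+P_j'(q)(k'-q),\qquad \gamma_j[k]''=P_j'(q)k''+P_j''(q)(k'-q)q'.$$
The second derivative also has an atom $P_j(q(0+))$ at zero. Each term is Lipschitz in $k$, on bounded sets, in the required norm. The assertion for $\gamma$ follows from $\gamma[k]'=2\gamma_1[k]-2k'\gamma_0[k]$. $\square$

The next lemma provides the local model for a jump of the second derivative. The jump may have any size.

**Lemma 3.4** *For $0<b\le\beta$ there is a smooth $k$ on $[0,\infty)$ with $k(0)=k'(0)=0$ such that*
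$$2k+(\beta-b)\gamma[k]=\beta\tau^2,\qquad k''\ge b,\qquad(\beta-b)\gamma_0[k]<1.\tag{4}$$
*Moreover, $\gamma[k]$ is smooth on $[0,\infty)$, equals $\tau^2+O(\tau^3)$ near zero, and vanishes for $\tau\ge4/b$.*

*Proof.* For $q\ge0$ put
$$m_j=(\beta-b)\int_q^\infty\alpha^j\rho\,d\alpha,\qquad d=\beta-m_2\ge b,$$
$$N=\beta-(\beta-b)\int(\alpha-q)_+^2\rho\,d\alpha=d+2qm_1-q^2m_0,\qquad M=N-qN'=d+q^2m_0.$$
Both $N$ and $M$ are at least $b$. The map $\tau=2q/N(q)$ has derivative $2M/N^2$, so it is a diffeomorphism of $[0,\infty)$. Set $k=\tau q$. The equation in (4) then holds, and $1-(\beta-b)\gamma_0[k]=M/N\in(0,1]$.

Next, $k'=q(1+N/M)=2q(d+qm_1)/M$. Differentiating the equation in (4) twice gives
$$\frac MN\,k''=d+k'(2m_1-m_0k')=d+\frac{2dk'(m_1-qm_0)}{M}\ge b.$$
So $k''\ge b$. The remaining claims follow from $\gamma[k]=\tau^2\int(\alpha-q)_+^2\rho\,d\alpha$ and $q\ge b\tau/2$. $\square$

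**Lemma 3.5** *Let $h$ be smooth near $J$ with $Dh>0$, and let $\ell_t(\theta)=h(t)\cos(\theta-t)+h'(t)\sin(\theta-t)$. There is a compact interval $J'\supset J$ such that, for $p>0$, $\theta\in J$ and small $v>0$,*
$$\int_{J'}(\ell_t(\theta)-h(\theta)+v^2)_+^p\,dt=v^{2p+1}A_p(\theta,v),$$
*where $A_p$ is smooth and positive near $J\times\{0\}$.*

*Proof.* Variation of constants gives
$$h(\theta)-\ell_t(\theta)=\int_t^\theta\sin(\theta-u)\,Dh(u)\,du.\tag{5}$$
This equals $(t-\theta)^2\omega(\theta,t)$, with $\omega$ smooth and positive on $J\times J$. It remains positive on $J\times J'$ for a slightly larger interval $J'$. For small $v$, only values of $t$ near $\theta$ contribute. Substitute $vu=(t-\theta)\sqrt\omega$, so that $dt=v\,j(\theta,vu)\,du$ with $j$ smooth and positive. Then $A_p=\int_{-1}^1(1-u^2)^pj(\theta,vu)\,du$. $\square$

We come to the main construction. In a form $Y^2+\int(\ell(\theta)-Y)_+^2\,\mu(d\ell)$, the first term pulls the minimizing $Y$ down and the sinusoids $\ell$ push it up. Heavy weights on the tangents to a smooth curve $h$ hold the minimizer just below $h$, so the minimum is close to $h^2$. The singular part of $s'''$ will come from short chords that start exactly on the minimizing curve.

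**Lemma 3.6** *Every admissible $s$ is a limit in $B^3(J)$ of functions $V(\theta)=\min_Y\Phi(\theta,Y)$, where $\Phi(w,Y)-Y^2$ is a 2-form on $\mathbb R^3$.*

*Proof. Step 1: reduction.* Write the singular part of $s'''$ as $2\varepsilon_t\,\nu(dt)$, with $\nu\ge0$ and $\varepsilon_t=\pm1$. We may assume that $K=\operatorname{supp}\nu$ lies in the interior of $J$, and that $\nu$ has finitely many atoms, each isolated in $K$. Indeed, this can be arranged by discarding a part of $s'''$ of arbitrarily small mass, that is, by subtracting its third primitive from $s$.

Put $\sigma=\sqrt s$, choose $c>0$ with $D\sigma\ge2c$, and let $L=16/c$. For $t\in K$, let $b_t$ and $\beta_t$ be the limits of $D\sigma(\theta)$ as $\varepsilon_t(\theta-t)$ tends to zero from below and from above. Comparing jumps in $s''=2\sigma\sigma''+2\sigma'^2$ gives
$$\nu(\{t\})=\sigma(t)(\beta_t-b_t).$$
Let $k_t$ be the function of Lemma 3.4 for $(b_t,\beta_t)$. If $t$ is not an atom, then $k_t=b_t\tau^2/2$.

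*Step 2: removing the singular part.* For small $\delta>0$, use near each $t\in K$ the coordinate $\tau=\varepsilon_t\tan(\theta-t)/\delta$. Let $W_t$ be the short interval on which $0\le\tau\le L$. Below, functions of $\tau$ under an integral in $t$ are taken to be zero off $W_t$. Define
$$\psi(\theta)=\int\delta^2\cos^2(\theta-t)\,\gamma[k_t](\tau)\,\nu(dt),\qquad h=\sqrt{s-\psi}.$$
The integrand is $C^1$ in $\theta$, and smooth except that its second derivative jumps by $2\varepsilon_t$ at $t$. Elsewhere its $j$th derivative is $O(\delta^{2-j})$ for $j\le3$, uniformly in $t$. Hence $\psi'''$ and $s'''$ have the same singular part, and $h\in W^{3,1}$. Also $h\to\sigma$ in $C^1$ as $\delta\to0$, with $h''$ bounded.

Put $\zeta(t)=h'(t)$. For a curve $y\in B^2(J)$, $t\in K$ and $\alpha\in[1,2]$, define
$$\ell^y_{t,\alpha}(\theta)=y(t)\cos(\theta-t)+(\zeta(t)+\varepsilon_t\delta\alpha)\sin(\theta-t),$$
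$$k_t^y(\tau)=\delta^{-2}\Big[\frac{y(\theta)}{\cos(\theta-t)}-y(t)-\zeta(t)\tan(\theta-t)\Big].$$
On $W_t$ these satisfy
$$\ell^y_{t,\alpha}-y=\delta^2\cos(\theta-t)\,(\alpha\tau-k^y_t(\tau)),\qquad (k_t^y)''=\cos^3(\theta-t)\,Dy.\tag{6}$$
We claim that, as $\delta\to0$,
$$\sup_{t\in K}\|k_t^h-k_t\|_{B^3[0,L]}\to0,\qquad\text{and eventually } Dh\ge c\text{ on }J.\tag{7}$$

Let $\omega_\delta$ be the largest mass that the nonatomic part of $|s'''|$ gives to an interval of length $4L\delta$. Then $\omega_\delta\to0$. Off the intervals $W_t$ belonging to atoms we have $\psi''=O(\omega_\delta)$, so $Dh-D\sigma\to0$ uniformly there. If $t\in K$ is not an atom, the variations of $s''$ and $\psi''$ on $W_t$ are $O(\omega_\delta)$. By (6), $(k^h_t)''-b_t$ then tends to zero in supremum norm and in variation, uniformly over such $t$. Since $k_t^h$ and its first derivative vanish at zero, this proves the convergence in (7) for these $t$.

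If $t$ is an atom, only $t$ contributes to $\psi$ on $W_t$, and there
$$\frac h{\cos(\theta-t)}=\frac\sigma{\cos(\theta-t)}-\delta^2\nu(\{t\})\,\gamma[k_t]\,\frac{\cos(\theta-t)}{\sigma+h}.$$
In $B^3[0,L]$, the first term on the right is $\sigma(t)+\varepsilon_t\delta\sigma'(t)\tau+\delta^2(\beta_t\tau^2/2+o(1))$. The last fraction tends to $1/(2\sigma(t))$ in the same norm. Therefore
$$k_t^h\to\tfrac12\big(\beta_t\tau^2-(\beta_t-b_t)\gamma[k_t]\big)=k_t.$$
As $k_t''\ge2c$, (6) gives $Dh\ge c$ on $W_t$ for small $\delta$. This proves (7).

*Step 3: the chords.* Let $\varphi=\varepsilon_t(\theta-t)$. By (5) and (7),
$$\ell^h_{t,\alpha}(\theta)-h(\theta)\le\delta\alpha\sin\varphi-c(1-\cos\varphi)=2\sin\tfrac\varphi2\,\big(\delta\alpha\cos\tfrac\varphi2-c\sin\tfrac\varphi2\big).$$
For small $\delta$ there is $c_\delta>0$ such that this is at most $-c_\delta|\varphi|$ whenever $\varphi\le0$ or $\varphi\ge\arctan(\delta L/2)$. Replacing $h$ by $y$ changes the left side by $O(\|y-h\|_2|\varphi|)$. So there is an open ball $U$ about $h$ in $B^2(J)$ such that, for $y\in U$, the function $(\ell^y_{t,\alpha}-y)_+$ is supported in the part of $W_t$ where $\tau\le L/2$. For such $y$, (6) gives
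$$\Gamma[y]:=\delta^{-2}\iint(\ell^y_{t,\alpha}-y)_+^2\,\rho\,d\alpha\,d\nu=\int\delta^2\cos^2(\theta-t)\,\gamma[k^y_t](\tau)\,\nu(dt),$$
$$\Lambda[y]:=\delta^{-2}\iint(\ell^y_{t,\alpha}-y)_+\,\rho\,d\alpha\,d\nu=\int\cos(\theta-t)\,\gamma_0[k^y_t](\tau)\,\nu(dt).$$

On functions supported in $[0,L/2]$, the map $f\mapsto\delta^2\cos^2(\theta-t)f(\tau)$ is bounded from $B^3[-L,L]$ to $B^3(J)$, uniformly in $t$ and $\delta$. Hence (7) and Lemma 3.3 yield
$$\|h^2+\Gamma[h]-s\|_3=\|\Gamma[h]-\psi\|_3\to0.$$
Moreover, $\Lambda[h]<h$ on $J$ for small $\delta$. On the interval of an atom this follows from (4), because $\Lambda[h]=\sigma(t)(\beta_t-b_t)\gamma_0[k_t]+o(1)$ there. Elsewhere $\Lambda[h]=O(\omega_\delta)$.

Now freeze $\delta$, $\zeta$ and $U$. By Lemma 3.3, $\Lambda:U\to B^2$ is Lipschitz, and $\Gamma$ is continuous on $U\cap B^3$ in the $B^3$ norm. Since $h\in W^{3,1}$, we may replace $h$ by a nearby smooth function. It still satisfies $h\in U$, $Dh>0$ and $\Lambda[h]<h$, and $h^2+\Gamma[h]$ is still close to $s$. It remains to approximate $h^2+\Gamma[h]$.

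*Step 4: the tangents.* With $\ell_t$ as in Lemma 3.5, $y\in U$ and $\eta>0$, put
$$\Phi(\theta,Y)=Y^2+\delta^{-2}\iint(\ell^y_{t,\alpha}(\theta)-Y)_+^2\,\rho\,d\alpha\,d\nu+\eta^{-3}\int_{J'}(\ell_t(\theta)-Y)_+^2\,dt.$$
This is a form of the required kind. We choose $y$ so that it is itself the minimizing curve. If $y=h-\eta^2e^2$ with $e>0$, Lemma 3.5 turns the condition $\partial_Y\Phi(\theta,y(\theta))=0$ into
$$e=\Big(\frac{y-\Lambda[y]}{A_1(\cdot,\eta e)}\Big)^{1/3}.\tag{8}$$
At $\eta=0$ the right side is a fixed positive function $e_0\in B^2$. On a small closed ball about $e_0$ in $B^2$, the right side stays within $O(\eta)$ of $e_0$ and has Lipschitz constant $O(\eta)$. So (8) has a solution for small $\eta$, and $y\to h$ in $B^2$ as $\eta\to0$.

The minimum is $V=y^2+\Gamma[y]+\eta^2e^5A_2(\cdot,\eta e)$, which tends uniformly to $h^2+\Gamma[h]$. Since $\partial_Y\Phi$ vanishes along $y$, we have $V'=\partial_\theta\Phi+h'\partial_Y\Phi$ there. This is the derivative with $h(\theta)-Y$ held fixed, so
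$$V'=2yh'+2\delta^{-2}\iint(\ell^y_{t,\alpha}-y)_+\big((\ell^y_{t,\alpha})'-h'\big)\rho\,d\alpha\,d\nu+\eta^2e^5(\partial_\theta A_2)(\cdot,\eta e).$$
The last term is $O(\eta^2)$ in $B^2$. Because $(\ell^y_{t,\alpha})'$ is affine in $\alpha$, the middle term is expressed through $\gamma_0[k_t^y]$ and $\gamma_1[k_t^y]$. By Lemma 3.3 it is a continuous map from $U$ to $B^2$. Thus $V'\to(h^2+\Gamma[h])'$ in $B^2$. $\square$

# 4 Main Results

Fix $n\ge3$ and a vector $r\in\mathbb R^n$ whose entries are not all equal. The theorems refer to markets with $n$ securities and mean $r$. The markets constructed are bounded and arbitrage-free. We begin with Markowitz's setting, where regularity is not needed and the construction is explicit.

**Theorem 4.1** *A function $S:\mathbb R\to\mathbb R$ is the frontier of a market with a finite sample space and a nonsingular covariance matrix if and only if*

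(i) *$S>0$, and $S(z)\to\infty$ as $|z|\to\infty$;*

(ii) *$\sqrt S$ is convex;*

(iii) *$S$ is continuously differentiable and piecewise quadratic, with finitely many pieces.*

*Proof.* In such a market $F$ is positive off the origin, so $F\ge c|x|^2$, which gives (i). Convexity of $\sqrt F$ gives (ii). Partial minimization preserves convex piecewise linear-quadratic functions when the infimum is finite (Rockafellar and Wets 1998, Chapter 11). The convex function $S$ is touched from above at each point by the restriction of the $C^1$ function $F$ to a line of feasible portfolios. So $S$ is $C^1$, and (iii) holds.

Conversely, assume (i)–(iii). Then $s$ is positive and $C^1$ on all of $J$. On each piece it is a quadratic form $Q$ in $w$, positive semidefinite by (ii). Choose disjoint closed intervals $I_0<\dots<I_N$, possibly single points, which we call *knots*. They are to contain the ends of $J$, the breakpoints, and the pieces of rank one, and nothing else of positive length. On $I_i$ the function $\sqrt s$ has a single tangent sinusoid $\lambda_i$. On each gap between knots, $s$ is a single positive definite form $Q$.

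On the gap between $I_i$ and $I_{i+1}$, use the inner product defined by $Q$. The gap is a sector bounded by unit vectors $e_i,e_{i+1}$, and $\lambda_j(w)=\langle e_j,w\rangle$ for $j=i,i+1$. Let $\varphi_i$ be its angle. By adding knots we can arrange that
$$\cos\varphi_i=c_ic_{i+1}\quad\text{for some numbers }0<c_i<1.$$
To do so, first make all angles less than $\pi$. Give all existing knots a common value $c<1$ exceeding every $\cos(\varphi_i/2)$. Then bisect each gap and give the new knot the value $\cos(\varphi_i/2)/c$.

Put $\ell_i=\lambda_i/c_i$, $m_i=c_i^2/(1-c_i^2)$, and
$$\Phi(w,Y)=Y^2+\sum_im_i(\ell_i(w)-Y)_+^2+a_-^2 .$$
Define a continuous function $y$ on the half plane $a\ge0$ as follows. Over $I_i$, let $y=c_i\lambda_i$. At a point $w=\alpha e_i+\beta e_{i+1}$ of a gap, let $y=c_i\alpha+c_{i+1}\beta$. On that gap,
$$m_i(\ell_i-y)=c_i\alpha,\qquad y-c_i\lambda_i=c_{i+1}(1-c_i^2)\beta\ge0,\tag{9}$$
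and symmetrically for $i+1$.

By the second relation, the piecewise linear function $y(1,z)$ has a local supporting line at each breakpoint. Hence it is convex, and $\ell_i-y$ is concave in $z$. The latter function is positive between the knots neighboring $I_i$ and vanishes on reaching them, so it is nonpositive beyond them.

Only the terms $i$ and $i+1$ are therefore active on the gap. By (9), $\partial_Y\Phi(w,y)=0$, and
$$\Phi(w,y)=(c_i\alpha+c_{i+1}\beta)^2+(1-c_i^2)\alpha^2+(1-c_{i+1}^2)\beta^2=Q(w).$$
Over $I_i$ the same calculation applies with $\alpha=\lambda_i$ and $\beta=0$. So $\min_Y\Phi(\theta,Y)=s(\theta)$ on $J$. The term $a_-^2$ makes $\Phi$ positive off the origin. Add the squares of the other $n-3$ coordinates and apply Lemma 3.1. The covariance matrix is nonsingular because variance dominates semivariance. $\square$

**Theorem 4.2** *A function $S$ is the frontier of a regular market if and only if it is admissible in the sense of (2).*

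*Proof.* A map is *locally DC* if its components are locally differences of convex functions. We use two published facts. Compositions of locally DC maps are locally DC (Hartman 1959). The inverse of a bi-Lipschitz, locally DC bijection of $\mathbb R^n$ is locally DC (Veselý and Zajíček 1989, Section 5).

Let the market be regular. The gradient $\nabla F(x)=-2E[R\,(x\cdot R)_-]$ is Lipschitz. Splitting each $R_i$ into positive and negative parts shows that it is DC. By strong convexity, $(w,y)\mapsto(w,\partial_yF(w,y))$ is a bi-Lipschitz bijection. So the minimizer $y(w)$ of $F(w,\cdot)$ is locally DC. The same is then true of $\nabla G(w)=\partial_wF(w,y(w))$, where $G(w)=\min_yF(w,y)$. A locally DC function of one variable belongs to $B^2$ on compact intervals. Hence
$$y(w(\cdot))\in B^2(J),\qquad s=G(w(\cdot))\in B^3(J).\tag{10}$$
The function $G$ is strongly convex and positive off the origin. At almost every $w(\theta)$, its Hessian has determinant $2s(2s+s'')-s'^2=4s^{3/2}D\sqrt s$. So $D\sqrt s$ is bounded below by a positive constant, and $s$ is admissible.

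Conversely, let $s$ be admissible, and choose $\varepsilon>0$ so that $s-\varepsilon$ is admissible. Lemma 3.6 gives $\Phi$ and $V$ with $\|s-\varepsilon-V\|_3<\varepsilon\varepsilon_0$. Lemma 3.2 represents $(s-V)/\varepsilon$ by a strongly convex 2-form $\Phi_0(w)$. Then $\Phi(w,Y)+\varepsilon\Phi_0(w)$ is a strongly convex 2-form on $\mathbb R^3$, and its minimum over $Y$ is exactly $s$. Add the squares of the other coordinates and apply Lemma 3.1. $\square$

Two securities do not suffice in either theorem.

**Example 4.1** Let $S(z)=3z^2+7$ for $|z|\le1$ and $S(z)=(|z|+2)^2+1$ otherwise. This function meets the conditions of both theorems. With two securities the constraints determine the portfolio, so a frontier has the form $E[(A+zB)_-^2]$. Its second derivative is $2E[B^21_{A+zB<0}]$ outside a countable set. Outside that set, $z_1<z_2<z_3$ therefore implies $S''(z_2)\le S''(z_1)+S''(z_3)$. The values $2,6,2$ of our example violate this inequality.

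We turn to the efficient portfolios, which are unique in a regular market.

**Theorem 4.3** *Let $x:\mathbb R\to\mathbb R^n$ be continuous, with $\sum_ix_i(z)=1$ and $r\cdot x(z)=z$. Then $x$ is the path of efficient portfolios of a regular market if and only if its second distributional derivative is a measure $dx'$ with*
$$\int_{\mathbb R}\sqrt{1+z^2}\,|dx'(z)|<\infty.\tag{11}$$

*Proof.* Write $\cos\theta\,x(\tan\theta)$ in coordinates as $(w(\theta),y(\theta))$. By (3), condition (11) says that $y\in B^2(J)$. Necessity is therefore contained in (10). For sufficiency we may take $y$ scalar, since the forms constructed for its separate coordinates can be added.

Put $H=y(\pi/2)+y(-\pi/2)$. For small $\kappa>0$ and $t\in\operatorname{int}J$, choose $\kappa_t=\pm\kappa$, depending only on the sign of $t$, so that $t\kappa_tH\le0$. Define linear forms in $(w,Y)$ by
$$U_t(\theta,Y)=\sin(\theta-t)+\kappa_t\big(Y-y(t)\cos(\theta-t)\big),$$
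and let $u_t(\theta)=U_t(\theta,y(\theta))$.

For small $\kappa$, the function $u_t$ has the sign of $\theta-t$ on $J$. To see this, put $d=|\theta-t|$ and $\Delta_t(\theta)=y(\theta)-y(t)\cos(\theta-t)$. If $d\le\pi/2$, then $\Delta_t=O(d)$ and the sine dominates. If $d>\pi/2$, then $\Delta_t=H+O(\pi-d)$. The sine dominates the error term, and $(\theta-t)\kappa_tH\ge0$ because $t$ and $\theta-t$ have opposite signs.

It follows that $D(u_t)_+$ is the unit mass at $t$ plus $\kappa_tD(\Delta_t1_{\theta>t})$. The latter measure has total variation $O(\kappa)$, uniformly in $t$. So the operator
$$m\mapsto D\int(u_t)_+\,m(dt)$$
on finite signed measures on $\operatorname{int}J$ is within $O(\kappa)$ of the identity. Choose $m$ with image $-Dy$. Its norm $\|m\|$ stays bounded as $\kappa\to0$, and $y+\int(u_t)_+\,m(dt)$ is a sinusoid $\ell$. Set
$$\Phi(w,Y)=M|w|^2+(Y-\ell(w))^2+\int(U_t)_+^2\,\kappa_t^{-1}m(dt).$$
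Then $\partial_Y\Phi(\theta,y(\theta))=0$.

Write $\kappa_t^{-1}m=m_+-m_-$ in Jordan form, and use $-U_+^2=(-U)_+^2-U^2$. This exhibits $\Phi$ as a 2-form plus the quadratic form
$$M|w|^2+(Y-\ell(w))^2-\int U_t^2\,m_-(dt).$$
The coefficient of $Y^2$ here is at least $1-\kappa\|m\|>0$. So the quadratic form is positive definite for large $M$. Thus $\Phi$ is a strongly convex 2-form minimized along $y$, and Lemma 3.1 applies. $\square$

**Corollary 4.1** *Suppose $r_{n-1}\ne r_n$. Let $S$ be admissible, and let $x_1,\dots,x_{n-3}$ be continuous real functions satisfying (11). There is a regular market with frontier $S$ whose efficient holdings of the first $n-3$ securities are these functions.*

*Proof.* Use the first $n-2$ holdings as the coordinates $y$. The preceding proof gives a strongly convex 2-form $\Phi_1(w,y_1,\dots,y_{n-3})$ with the required minimizers. By (10), its minimum $s_1$ lies in $B^3(J)$. For small $\varepsilon>0$ the function $s-\varepsilon s_1$ is admissible, so it is the minimum of a strongly convex 2-form $\Phi_2(w,y_{n-2})$. Apply Lemma 3.1 to $\varepsilon\Phi_1+\Phi_2$. $\square$

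**Remark 4.1** The number $n-3$ is best possible. Prescribing zero holdings for $n-2$ securities leaves a two-security frontier, which excludes Example 4.1.

**Remark 4.2** The markets constructed need not have densities or positive returns. Adding a large constant to all returns makes them positive and translates the frontier.

**Remark 4.3** We have not characterized the frontiers of irregular markets on infinite sample spaces. The closure of the set of all frontiers does follow. In every market $\sqrt S$ is convex. Conversely, a nonnegative convex function can be approximated locally uniformly by positive, coercive, convex, piecewise linear ones. These are restrictions of support functions of polygons, which can in turn be approximated by smooth bodies of positive curvature. By Theorem 4.2, every $S\ge0$ with $\sqrt S$ convex is a locally uniform limit of three-security frontiers.

# 5 Extensions to Lower Partial Moments

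For $p>1$, define the *frontier of order $p$* by using $E[(x\cdot R)_-^p]$ in (1). Here we obtain a sufficient condition only. We first need a counterpart of Lemma 3.2.

**Lemma 5.1** *Fix an integer $N>p+2$. Every $f$ sufficiently close to $1$ in $C^N(J)$ equals $\Phi(w(\theta))$ on $J$ for a $p$-form $\Phi$ on $\mathbb R^2$ that is positive off the origin.*

*Proof.* Let $\mathcal C\omega(\theta)=\int_0^{2\pi}(\cos(\theta-t))_+^p\,\omega(t)\,dt$. The function $1$ is the image of a positive constant. So it suffices to solve $\mathcal C\omega=g$ on $J$ with $\|\omega\|_\infty=O(\|g\|_{C^N})$, and to apply this to $g=f-1$. The Fourier multipliers of $\mathcal C$ are, in terms of Euler's gamma function,
$$\frac{\pi\,2^{-p}\,\Gamma(p+1)}{\Gamma(1+\frac{p+k}2)\,\Gamma(1+\frac{p-k}2)},\qquad k\in\mathbb Z .$$

If $p$ is not an integer, they never vanish, and their absolute values are of order $|k|^{-p-1}$. Extend $g$ to a $C^N$ function on the circle with comparable norm, and divide its Fourier coefficients by the multipliers.

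If $p$ is an integer, put $T_p=\prod_{j=0}^p(d/d\theta-i(p-2j))$. On $J$ this operator sends $(\sin(\theta-t))_+^p$ to a mass $p!$ at $t$. Hence
$$g(\theta)-\frac1{p!}\int_J(\sin(\theta-t))_+^p\,T_pg(t)\,dt$$
is a trigonometric polynomial of degree at most $p$. The integral already has the required form. The polynomial does too, because the multipliers with $|k|\le p$ are nonzero. $\square$

**Theorem 5.1** *Let $p>1$, and let $\sigma\in C^\infty(J)$ satisfy $\sigma>0$ and $D\sigma>0$ on $J$. Then $(1+z^2)^{p/2}\sigma(\arctan z)^p$ is the frontier of order $p$ of a bounded, arbitrage-free market with three securities.*

*Proof.* For small $\varepsilon>0$, the function $h=(\sigma^p-\varepsilon)^{1/p}$ satisfies the same hypotheses as $\sigma$. With the notation of Lemma 3.5, put
$$\Phi(\theta,Y)=|Y|^p+\eta^{1-2p}\int_{J'}(\ell_t(\theta)-Y)_+^p\,dt.$$
At $Y=h-\eta^2e^2$ the first-order condition reads
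$$(h-\eta^2e^2)^{p-1}=e^{2p-1}A_{p-1}(\theta,\eta e).$$
By the implicit function theorem, it has a positive solution $e$ that is smooth in $(\theta,\eta)$ near $J\times\{0\}$. The minimum
$$V=(h-\eta^2e^2)^p+\eta^2e^{2p+1}A_p(\theta,\eta e)$$
therefore tends to $h^p$ in $C^N(J)$ as $\eta\to0$. For small $\eta$, Lemma 5.1 represents $(\sigma^p-V)/\varepsilon$ by a $p$-form $\Phi_0(w)$. The $p$-form $\Phi+\varepsilon\Phi_0$ is positive off the origin, and its minimum over $Y$ is $\sigma^p$. Lemma 3.1 and homogeneity complete the proof. $\square$
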